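# The Price of Dense Rewards in Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric structure and dense rewards are two standard ways to seek sample efficiency in goal-conditioned reinforcement learning (GCRL), and it has been proposed that their benefits compound. We determine the worst-case value of each in deterministic mazes of dimension $d\ge2$ that are about $N$ steps wide. With sparse rewards, $N^{2d-2+o(1)}$ demonstrations are necessary and sufficient for near-optimal planning, and an accurate critic needs the same number of bits. Potential shaping leaves this exponent unchanged, even with a nearly exact admissible heuristic. For other dense rewards the exponent is governed by the rank of the mixed Hessian $\nabla_x\nabla_g\log c$ of the step cost $c(x,g)$, and we find it for every rank. Every smooth positive cost either has a quasimetric value function up to scale, or has exponent at least $2d-\frac32$. Adding the distance to the goal to the sparse penalty raises the exponent to exactly $2d-\frac{3d}{4d-2}$.

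## 1 Introduction

An agent in goal-conditioned reinforcement learning (GCRL) must learn to travel from any state to any goal. If the state space has dimension $d$ and is about $N$ steps wide, a table of its values has $N^{2d}$ entries. Much of the field is a search for structure that lets the agent learn less than the whole table.

One such structure is the triangle inequality. Under sparse rewards the optimal cost-to-go is a *quasimetric*, and critics designed around this fact learn faster in experiments (Pitis et al., 2020; Wang & Isola, 2022; Liu et al., 2023). Another source of guidance is a *dense reward*, although Plappert et al. (2018) found that penalizing the distance to the goal can hurt. Valieva and Banerjee (2024) proposed combining a quasimetric critic with rewards shaped by an admissible heuristic, so that the two gains would compound. They conjectured that the earlier dense rewards failed for lack of structure, and asked which more general rewards retain it.

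In this paper we answer the quantitative form of these questions. For a given reward, we ask how much data the best learner needs and how large the best critic must be. The lower bounds apply to all algorithms and architectures. We prove the following.

- For sparse rewards, with or without potential shaping, both quantities are $N^{2d-2+o(1)}$. The saving over a table is exactly two dimensions.
- For a reward of rank $\rho$ that depends on $\rho$ features of the goal, both are $N^{\alpha(\rho)+o(1)}$ for an explicit increasing function $\alpha$. In the plane, a distance penalty raises $N^2$ to $N^3$. In three dimensions it raises $N^4$ to $N^{5.1}$.
- There is a gap. Among smooth positive costs, only the products $c(x,g)=a(g)c_0(x)$ have the sparse exponent. Every other cost loses a factor of at least $N^{1/2-o(1)}$.

## 2 Background

This section defines the environments, the two measures of complexity, and the rewards.

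### 2.1 Goal-conditioned RL in a Maze

Let $X=[0,1]^d$ with $d\ge2$, and let $\eta=1/N$. Distances use the maximum norm, except that $|\cdot|$ is Euclidean. A *maze* is a finite state set $S\subset X$ with a directed graph of deterministic moves such that:

1. every move has length at most $4\eta$;
2. any two states within distance $\eta/2$ are joined in both directions by *local moves*.

The first condition is a speed limit, like the action atomicity of Valieva and Banerjee (2024). The second is local controllability. The number of states is unrestricted.

A step from $x$ under goal $g$ earns reward $-c(x,g)$. A trajectory $P=(x_0,\dots,x_T)$ has cost $c(P,g)=\sum_{t<T}c(x_t,g)$, and $V(x,g)$ is the least cost of a trajectory from $x$ to $g$. The sparse reward is $c\equiv1$.

A *demonstration* is a trajectory with at most $H=N\log N$ steps and $c(P,x_T)\le V(x_0,x_T)+1$. Its endpoints form a *task*.

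### 2.2 Solution Approach: Stitching

Fix a tolerance $E=E(N)$ with $\log^2N\le E\le N^{o(1)}$. The learner knows $c$ and $N$, but not the maze.

**Definition 1.** A learner receives $n$ independent demonstrations from an unknown distribution, followed by the task $(x,g)$ of a fresh one. It succeeds if it outputs a valid trajectory from $x$ to $g$ of cost at most $V(x,g)+E$. The *sample complexity* $\mathrm{Sam}(c)$ is the least $n$ for which some learner succeeds with probability at least $3/4$, for every maze and distribution.

The *critic size* $\mathrm{Mem}(c)$ is the least $b$ for which there are $2^b$ functions on $X\times X$ such that, in every maze, one of them is within $E$ of $V$ on all tasks.

Our upper bound uses *stitching*: return the cheapest trajectory made of observed moves and local moves between known states.

### 2.3 Dense Rewards

Potential shaping adds $\phi(x',g)-\phi(x,g)$ to the reward of a move $x\to x'$ (Ng et al., 1999). These terms telescope to a known function of the endpoints, which gives the following.

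**Observation 1.** Shaping by a known potential changes neither $\mathrm{Sam}$ nor $\mathrm{Mem}$.

**Definition 2.** A cost is *regular* if it is positive and Lipschitz on $X\times X$, and smooth off the diagonal with derivatives of each order $k\ge1$ bounded by $O_k(|x-g|^{1-k})$. Its *rank* is the largest rank of $\nabla_x\nabla_g\log c$ at interior points $x\ne g$.

For $\rho<d$, the cost has *$\rho$ features* if $c(x,g)=a(g)\,C(x,u(g))$, where $u:X\to[0,1]^\rho$ and $C$ is smooth and positive. By convention, every regular cost has $d$ features.

All smooth positive costs are regular, and so is $1+|x-g|$.

## 3 Sample Complexity

For $0\le\rho\le d$, put
$$\theta=\min\Big\{1,\frac{2d+\rho}{2d+2\rho-2}\Big\},\qquad \alpha(\rho)=d+(d-2)\theta+\rho\big(\theta-\tfrac12\big).$$
Thus $\alpha(\rho)=2d-2+\rho/2$ for $\rho\le2$, and $\alpha(\rho)=2d-\theta$ for $\rho\ge2$. The main result is:

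**Theorem 1.** *Let $c$ be regular.*

*(a) If $c$ has $\rho$ features, then $\mathrm{Sam}(c)$ and $\mathrm{Mem}(c)$ are at most $N^{\alpha(\rho)+o(1)}$. Stitching attains the sample bound.*

*(b) If $c$ has rank at least $\rho$, then both are at least $N^{\alpha(\rho)-o(1)}$. This remains true if the learner and the critic are given a heuristic $h\le V$ with $V-h\le2E+O(1)$ on every task on which they are tested.*

A heuristic with $0\le V-h\le 2E$ already yields the accurate critic $h+E$. So a heuristic does not reduce the worst-case exponent of the critic until it essentially is the critic.

### 3.1 Upper Bound

We build a small library of segments from which every demonstration can be reassembled. The first lemma, a form of Dudley's (1974) approximation argument, bounds the number of segments needed between two places.

**Lemma 1.** *Let $\{f_P\}$ be finitely many functions on $[0,1]^\rho$ whose gradients and Hessians have norm at most $A$, where $A\ge1$. Some $O(A^{\rho/2})$ of them have a pointwise minimum within $1$ of $\min_Pf_P$.*

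**Proof:** The functions $h_P=A|u|^2/2-f_P$ are convex. For each $u$ choose a maximizer $P(u)$ of $h_P(u)$, and set $\sigma(u)=\nabla h_{P(u)}(u)$. The points $z(u)=u+\sigma(u)/A$ form a bounded set. Choose $O(A^{\rho/2})$ points $u'$ whose images are an $A^{-1/2}$-net of it. If $|z(u)-z(u')|\le A^{-1/2}$, then convexity and the optimality of $P(u')$ at $u'$ give
$$h_{P(u)}(u)-h_{P(u')}(u)\le\langle\sigma(u)-\sigma(u'),u-u'\rangle\le\tfrac A2|z(u)-z(u')|^2\le1.\qquad\square$$

Below, $\tilde O$ hides powers of $\log N$.

**Proposition 1.** *Let $c$ have $\rho$ features. Every set of demonstrations in a maze has a library of $\tilde O(N^{\alpha(\rho)})$ subtrajectories with the following property. Each demonstrated task is solved within $O(\log N)$ by $O(\log N)$ library items joined by local moves.*

**Proof:** Partition $X$ into $O(N^d)$ cells of side at most $\eta/2$. Evaluate all costs at the center of the goal's cell. This changes the cost of a trajectory with $O(H)$ steps by $O(\log N)$. For each pair of start and goal cells, keep only the cheapest demonstration. A demonstration visits each cell $O(1)$ times, since otherwise a local move would save more than $1$.

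For $\ell=1,2,4,\dots\le 2H$, put each cell in a set $Z_\ell$ independently with probability $\min\{1,A\log N/\ell\}$, where $A$ is a large constant. By Chernoff and union bounds, we may assume that:

- any $\ell$ consecutive states of a kept demonstration meet $Z_\ell$;
- any cube of side $\ell\eta$ meets $\tilde O(\ell^{d-1})$ cells of $Z_\ell$.

In particular $|Z_\ell|=\tilde O(N^d/\ell)$.

Take a kept demonstration with $T$ steps. For every $\ell\le T/4$, cut it at a visit to $Z_\ell$ during $[\ell,2\ell)$ and at another during $(T-2\ell,T-\ell]$. This gives $O(\log N)$ pieces. Each has a *level* $\ell$, meaning that it has $O(\ell)$ steps and joins two cells of $Z_\ell\cup Z_{2\ell}$. At level $\ell$ there are $\tilde O(N^d\ell^{d-2})$ possible pairs of end cells.

Call a piece *exceptional* in either of two cases:

- $\rho\ge2$ and $\ell>N^\theta$;
- $\rho=d$ and the piece starts within $A\ell\eta$ of the goal.

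Merge the first exceptional piece and everything after it into a *tail*. For each pair of end cells, put the cheapest tail in the library. The two cases contribute $\tilde O(N^{2d-\theta})$ and $\tilde O(N^{2d-1})$ items, both within the claimed bound.

Now fix a level and a pair of end cells for the remaining pieces, and a point $z$ in the first cell. If $\rho<d$, write
$$c(P,g)=c(z,g)f_P(u(g)),\qquad f_P(u)=\sum_t\frac{C(x_t,u)}{C(z,u)}.$$
A summand would be constant if $x_t=z$, so its derivatives are $O(\ell\eta)$. By Lemma 1, it suffices to keep $O((1+\ell^2\eta)^{\rho/2})$ pieces.

If $\rho=d$, cover the goals at distance at least $A\ell\eta/2$ from $z$ by $O(\log N)$ cubes, each with side $\delta$ comparable to its distance from $z$. On such a cube, the $k$-th derivatives in $g$ of $c(x_t,g)/c(z,g)$ are $O(\ell\eta\delta^{-k})$. Rescale the cube to unit size and apply Lemma 1 in the same way.

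Each replacement of a piece by a library item loses $O(1)$. The largest level used is $\tilde O(N^\theta)$, so the number of items is
$$\sum_\ell\tilde O\big(N^d\ell^{d-2}(1+\ell^2/N)^{\rho/2}\big)=\tilde O(N^{\alpha(\rho)}).\qquad\square$$

**Proof of Theorem 1(a):** We use sample compression (Littlestone & Warmuth, 1986). By Proposition 1, stitching some $k=\tilde O(N^{\alpha(\rho)})$ of the $n$ demonstrations solves all $n$ tasks. For a fixed set of at most $k$ indices, the probability that it solves all the other tasks while having failure rate above $1/8$ is at most $(7/8)^{n-k}$. There are at most $(n+1)^k$ such sets. So for some $n=O(k\log k)$, the failure rate is at most $1/8$ with probability at least $7/8$. Stitching all the data does at least as well.

For the critic, apply Proposition 1 to all demonstrations of the maze. Store the end cells of each item. Also store, within $1$, the cost of each tail and the function $f_P$ of each other item on its cube. For every fixed $k$, the function $f_P/H$ has bounded $C^k$ norm, so piecewise Taylor polynomials describe it with $\tilde O(N^{d/k})$ bits. Thus each item needs $N^{o(1)}$ bits.

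The critic returns the least stored cost of a chain of $O(\log N)$ applicable items from the cell of $x$ to the cell of $g$. Every chain is a valid trajectory once local moves are inserted. Hence the error on every task is $O(\log N)$. $\square$

### 3.2 Lower Bound

We construct about $N^{\alpha(\rho)}$ tasks. Each has a route that is optimal by a wide margin and that identifies its task many times along the way. Each route then receives an optional private shortcut, which hides one bit. Only about $N^{d-1}$ separate corridors can cross the space, so most of the work is in making the reward itself steer different goals along different routes.

From here on, lengths are multiplied by $N$. Moves have length at most $4$ and $c$ is $O(1/N)$-Lipschitz, but $\partial$ still denotes differentiation in the original coordinates.

Fix a large integer $m$ with $2\theta m$ an integer, and then a small $\varepsilon>0$. For a large constant $\kappa\ge25$ depending only on $d$, define $Q\to\infty$ and the other parameters by
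$$s=Q^{\kappa},\quad R=sQ^{2m+1},\quad N=Q^5R,\quad W=Q^{11},\quad L=\lceil Q^3\rceil,\quad q=\lfloor\varepsilon Q\rfloor.$$
Write $[q]=\{0,\dots,q-1\}$. Implied constants may depend on $d,c,m,\varepsilon$, with two exceptions: those in $O(\varepsilon)$ depend only on $m$, and exponents in $Q^{O(1)}$ depend only on $d$ and not on $\kappa$. A *network* is a layered acyclic graph whose edges carry real *charges*.

#### 3.2.1 Reading Digits

For $v\in\mathbb R$ and $v_1,\dots,v_n\in[q]$, put $v^{(p)}=v-\sum_{k\le p}v_kQ^{-k}$. Say that $v$ *has digits* $v_1,\dots,v_n$ if $|v^{(n)}|\le2\varepsilon Q^{-n}$. Then $|v^{(p)}|\le2\varepsilon Q^{-p}$ for all $p\le n$.

The next lemma uses the three-copy recursion of Carstensen (1983) and Mulmuley and Shah (2001), with weights chosen to give the margin we need.

**Lemma 2.** *Let $n\le m$ and $|f|\le Q^{-n}/10$. There is a two-terminal network, called a reader, with $O(1)$ layers, $O(q^2)$ edges, and charges affine in $v$ with bounded coefficients, with the following property. Whenever $v$ has $n$ digits, one "honest" path has charge $\chi_n(v)+fv^{(n)}$, where $\chi_n$ does not depend on $f$. Every other path has charge at least $Q^{-2n}/4$ larger. For each $k\le n$, in a designated layer, the honest path uses an edge marked $v_k$.*

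**Proof:** Let $I_p=\{0,\dots,(n-p)q\}$. For every function $f$ on $I_p$ with $|f|\le Q^{-p}/10$, we construct a network $G_p(f)$ with inputs and outputs $I_p$. From input $z$, its honest path ends at output $z$ with charge $\chi_p+f(z)v^{(p)}$. Every other path from $z$ loses at least $Q^{-2p}/4$. The lemma is the case $p=n$.

For $p=0$, use edges $z\to z$ with charge $f(z)v$. For the inductive step put $\lambda=Q^{-p-1}$, extend $f$ by zero to $I_p$, and concatenate:

1. $G_p(z\mapsto\lambda z+f(z))$;
2. edges $z\to z+\sigma$, marked $\sigma\in[q]$, with charge $\lambda^2\sigma^2/2-\lambda\sigma f(z)$;
3. $G_p(z\mapsto-2\lambda z)$;
4. edges $z\to z-\sigma'$, for $\sigma'\in[q]$, with charge $\lambda^2\sigma'^2/2$;
5. $G_p(z\mapsto\lambda z)$.

Omit edges that leave $I_p$. The three functions satisfy the required bound when $\varepsilon$ is small.

Put $\tau=v^{(p)}/\lambda$, so that $|\tau-v_{p+1}|\le2\varepsilon$. A path that is honest in all three copies has charge
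$$3\chi_p-\lambda^2\tau^2+f(z)(v^{(p)}-\lambda\sigma)+\tfrac{\lambda^2}2\big[(\sigma-\tau)^2+(\sigma'-\tau)^2\big].$$
At $\sigma=\sigma'=v_{p+1}$ this has the required form. Changing either variable by $\Delta\ne0$ adds at least $\lambda^2(\Delta^2/2-2\varepsilon|\Delta|-|\Delta|/10)\ge\lambda^2/4$. A path that is dishonest in some copy loses at least $(1/4-O(\varepsilon))Q^{-2p}\ge\lambda^2/4$. $\square$

#### 3.2.2 Realizing a Network as a Maze

Let $B$ be a cube with center $x$ and side $r$. A charge is *allowed in $B$* if it has the form
$$w(g)=w_0+\sum_iw_i\,\partial_{x_i}\log c(x,g),\qquad |w_0|\le r,\quad|w_i|\le r^2/N.\tag{1}$$
Its *price* is $c(x,g)w(g)$.

**Lemma 3.** *Consider an acyclic graph with degrees $O(Q^2)$ and no isolated vertices. Give each vertex a home cube. Give each edge $e$ a work cube $B_e$, well inside the domain and containing the homes of its ends, and a charge allowed in $B_e$. Let $h_e$ be the smaller side of these two homes, and suppose that*
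$$\sum_{e:\,x\in B_e}h_e^{1-d}\le L^{-d}\quad\text{for all }x.\tag{2}$$
*Then the graph is realized by a maze on integer points, in which:*

- *each vertex is a two-way path of $O(L)$ states within $O(L)$ of its home;*
- *each edge is a separate directed corridor of $O(r)$ states within $O(L)$ of $B_e$, where $r$ is the side of $B_e$;*
- *each corridor contains two successive one-way moves of length at most $2$;*
- *for every $g$ at distance at least $Qr$ from $B_e$, the cheapest traversal of the corridor costs $T(B_e,g)$, plus the price of the edge, plus $O(L)$. The term $T$ depends only on the cube and the goal.*

**Proof:** *Subdivision.* Fix $k=O(1)$ with $Q^k\ge N$. Choose interior points $z_1,\dots,z_J$ of the unit cube whose evaluation functionals form a basis of the dual of the polynomials of degree at most $k$. Scale these points into each work cube.

Next to each $z_j$, place two cubes of side $\delta^2r$ whose centers are $\delta r$ apart along an axis. Subdivide the edge so that, for each $j$ in turn, it alternates $M$ times between new vertices with these two homes. Call this part the $j$-th *coil*. The constants $\delta$ and $M$ are chosen below. Condition (2) still holds up to a constant factor.

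*Routing.* In order of increasing home side, place each vertex at a uniformly random unoccupied point of $4L\mathbb Z^d$ in its home. At least half of the points are always free. Indeed, (2) implies that all home sides are much larger than $L$. Integrating (2) over the triple of a home of side $h$ shows that the home sides of the earlier vertices placed in it sum to $O((h/L)^d)$.

Route each edge by changing one coordinate at a time. For independent uniform endpoints, a route hits a given point of $4L\mathbb Z^d$ with probability $O((L/h_e)^{d-1})$. By (2), these probabilities sum to $O(1/L)$. Our placement increases the probability of an event involving $t$ vertices by a factor of at most $2^t$. Thus $t$ routes from one matching hit a given point with probability at most $1/t!$. Split the edges into $O(Q^2)$ matchings and take $t=\lceil\log N\rceil$. A union bound gives a placement in which each lattice point lies on $O(Q^2\log N)$ routes.

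Say that two routes conflict if they have overlapping collinear segments. In a conflict, one route contains a corner or an endpoint of the other. Every subgraph of the conflict graph therefore has average degree $O(Q^2\log N)$, and $L$ colors suffice to color it properly.

Translate the routes of color $i\in\{1,\dots,L\}$ by $2i(1,\dots,1)$. They become edge-disjoint paths in $2\mathbb Z^d$. Use the midpoints of their lattice edges as states. Represent a vertex placed at $z$ by the two-way path of states $z+2i(1,\dots,1)$, and attach its routes there. All states are distinct integer points, so no local moves arise. All moves have length at most $2$.

*Costs.* Each coil has $\Lambda(1+O(\delta))$ midpoint states, where $\Lambda=M\delta r/2$. Let $\nu_j$ be the uniform measure on those of coil $j$. Outside the coils the corridor has $O(r)$ midpoint states, with a constant independent of $\delta$ and $M$. Let $\nu_0$ be their counting measure.

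In coordinates scaled to the work cube, the price is a functional $\omega$ of norm $O(r)$ applied to $c(\cdot,g)$, by (1). Solve for $n_1,\dots,n_J$ so that
$$\nu_0(\pi)+\sum_jn_j\nu_j(\pi)=\tfrac34\Lambda\sum_j\pi(z_j)+\omega(\pi)$$
for all polynomials $\pi$ of degree at most $k$. Each $\nu_j$ is $O(\delta)$-close to evaluation at $z_j$. So for small $\delta$ there is a solution, with $n_j=\frac34\Lambda(1+O(\delta))+O(r)$. For large $M$, this lies between $2/3$ and $5/6$ of the number of midpoint states in the coil.

Delete evenly spaced midpoint states until $\lfloor n_j\rfloor$ remain, joining the neighbors of each deleted state. Moves now have length at most $4$. The cost has bounded total variation along a coil, so summation by parts shows that the remaining states cost $n_j\nu_j(c(\cdot,g))+O(1)$.

By regularity, $c(\cdot,g)$ is within $O(Q^{-k})=O(1/N)$ of its Taylor polynomial on the corridor. The vertex paths contribute $O(L)$. This proves the claim with $T=\frac34\Lambda\sum_jc(z_j,g)$. $\square$

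#### 3.2.3 Decoding the Goal

Choose interior points $x_0\ne g_0$ where the mixed Hessian has rank at least $\rho$. After renumbering coordinates, the functions
$$\psi_i^x(g)=\partial_{x_i}\log c(x,g)-\partial_{x_i}\log c(x,g_0),\qquad i\le\rho,$$
have independent gradients in $g$ at $(x_0,g_0)$. Complete them by fixed affine functions vanishing at $g_0$. This gives charts $\psi^x$ near $g_0$. For $x$ near $x_0$, the maps $N\psi^x$ are uniformly bi-Lipschitz.

For a digit array $\xi\in[q]^{d\times2m}$, define the point $g_\xi$ by
$$(N/s)\,\psi_i^{x_0}(g_\xi)=\sum_{p=1}^{2m}\xi_{i,p}Q^p\qquad(1\le i\le d).$$
A *$\xi$-goal* is any point within $O(s)$ of $g_\xi$.

For $0\le n\le m$, a *class* $\beta$ of level $n$ consists of the arrays with prescribed digits at all places $p>2n$. Let $g_\beta$ be its point with all other digits zero, and put $r_n=sQ^{2n+1}$. The goals of $\beta$ are within $O(r_n)$ of $g_\beta$, and the points $g_\beta$ of level $n$ are $\Omega(r_n)$-separated. Let $B_\beta$ be the cube of side $r_n$ centered at
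$$x_\beta=g_\beta+(r_n/R)(x_0-g_0).$$
Its distance from the goals of $\beta$ is $\Theta(Q^5r_n)$. The single cube of level $m$ has center $x_0$ and side $R$.

Put $n_0=(2\theta-1)m$ and $n_1=2\theta m(d-1)$. Define the *address* $b(\xi)\in[q]^{n_1}$ as follows.

- If $\rho\le1$, it lists rows $2,\dots,d$ of $\xi$.
- If $\rho\ge2$, it lists all digits except the top $n_0$ in each of the first $\rho$ rows. The choice of $\theta$ gives $2md-\rho n_0=n_1$.

**Lemma 4.** *There is a network with $O(1)$ layers and degrees $O(Q^2)$, with an input for each address and an output for each $\xi$, such that:*

*(i) Each vertex belongs to a class, and a class of level $n$ has at most $Q^{2n(d-1)+O(1)}$ vertices. Inputs have level $m$, and output $\xi$ belongs to $\{\xi\}$. An edge either descends to a subclass of the next level at no charge, or stays in a class $\beta$ with a charge allowed in $B_\beta$.*

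*(ii) For every $\xi$-goal, one path from input $b(\xi)$ to output $\xi$ has a price lower by $\Omega(WQ^3)$ than that of any other path from any input to output $\xi$.*

**Proof: Case I: $\rho\le1$.** Take a vertex $(\beta,b)$ whenever $b$ is the address of a member of $\beta$. Join it to the vertices $(\beta',b)$ for the subclasses $\beta'$ of the next level. Exactly one path reaches each output.

**Case II: $\rho\ge2$.** Rows $3,\dots,d$ are carried unchanged in the vertex. Rows 1 and 2 are each folded to half their length and then gradually unfolded. These two rows take turns and their charges add, so we describe one of them.

Write $\xi_p$ for its true digits and $u=(N/s)\psi_i^{x_0}(g)=\sum_p\xi_pQ^p+O(1)$. For a string $y$, put $y_{\ge p}=\sum_{l\ge p}y_lQ^l$. Then
$$|\xi_{\ge p}-u|\le2\varepsilon Q^p\qquad(p\ge2).\tag{3}$$
We measure prices in units of $WQ^3c(x_0,g)$.

*The graph.* There are $m$ *heads*. An active head $j$ has a position $p_j$, a multiplier $k_j$, and a weight $\mu_j=k_jQ^{p_j}$. A retired head has $p_j=j+1$ and $\mu_j=0$.

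The *label* of $y\in[q]^{2m}$ is obtained by replacing, for every active $j$, the two digits $y_j,y_{p_j}$ by the single number $y_{p_j}-k_jy_j$. Initially all heads are active, with $p_j=2m+1-j$ and $k_j=1$. For $n=m,\dots,1$, stage $n$ consists of these steps:

1. Retire head $n$.
2. For $j=n-1,\dots,1$ in turn, lower $p_j$ by $2$ and set $k_j=100^{n-1}$.
3. Descend, in both rows together, to level $n-1$. Digits $2n-1$ and $2n$ now appear in the label, so the subclass is determined.
4. For each set of one or two active heads in turn, divide their multipliers by $100$.

The stage ends with $p_j=2n-1-j$ and $k_j=1$ for the active heads. At all times, active positions decrease with $j$ and exceed every active index. A step that moves a head divides its weight by at least $100$.

The vertices at time $t$ are the labels at that time. Each string contributes the edges between its successive labels. Within a class of level $n$, a label has at most $n+1$ free entries, each with $O(q)$ values. This gives the vertex bound. Each step moves at most two heads, so the degrees are $O(q^2)$. For each head $j$ that it moves, an edge determines $y_j$ and the digits at the old and new positions of that head.

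*The charges.* Using the positions and weights at time $t$, define
$$F_t(y)=\sum_{j=1}^mQ^{-j}\Big[y_j(y_{\ge p_j}-u)-\tfrac12\mu_jy_j^2\Big].$$
Let $\tilde F_t(y)$ be $F_0(y)$ plus the price of the path of $y$ up to time $t$. We choose the charges to keep $\tilde F_t$ close to $F_t$.

The *monomials* of head $j$ are $Q^{-j}y_j^2$ and $Q^{-j}y_jy_p$ for $p\ge p_j$. At a step in class $\beta$, take each monomial of a moving head whose factors the edge determines. Charge the constant multiple of it that makes its coefficients in $\tilde F_t$ and $F_t$ agree when $g=g_\beta$. This covers every coefficient of $F_t$ that changes at that step. Also, step 4 resets every coefficient of every active head, since each digit $y_p$ with $p\ge p_j$ is either in the label or at the position of an active head.

The constants used for head $j$ are $O(Q^{2m+1-j})$. They are multiplied by ratios $c(x_\beta,g)/c(x_0,g)$, which are $\Theta(1)$ and $O(1/N)$-Lipschitz in $g$. During stage $n$, each coefficient of head $j$ is exact or was last reset at a level at most $n'=\max(n,j)$. Its error is therefore $O(Q^{2m+1-j}r_{n'}/N)$. Hence, for $y\in[q]^{2m}$ in the current class of the goal,
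$$\text{the $j$-th term of }\tilde F_t(y)-F_t(y)\text{ is }O(Q^{2n'-2j-2}).\tag{4}$$
It also follows that the constants used in stage $n$ are $O(Q^{2n+1-j})$. In absolute units these charges are $O(WQ^{2n+4})$, which is less than $r_{n-1}$. So they are allowed.

Before each initial label $a=(a_j)_{j\le m}$, insert the entry charge
$$\sum_jQ^{-j}\Big[a_j(u-\xi_{\ge p_j+1})-\tfrac12Q^{p_j}a_j^2\Big],\qquad p_j=2m+1-j.\tag{5}$$
To implement it, apply Lemma 2 to $v=u/Q^{2m+1}$ with $n=j-1$ and $f=a_jQ^{-j}$, and scale by $Q^{2m+1}$. This yields the first part of the $j$-th term, up to a summand independent of $a$. The second part is a constant charge. Dishonesty in a reader loses at least one unit. The coefficients in (1) are $O(WQ^{2m+9})$, whereas $R^2/N=sQ^{2m-4}$, so these charges are allowed.

Let $y^0$ be the integer string with initial label $a$ and $y^0_p=\xi_p$ for $p>m$. Its entries have absolute value less than $2q$. Substituting $y_j^0=\xi_{p_j}-a_j$ shows that (5) equals $F_0(y^0)$ plus a term independent of $a$.

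*Optimality.* Consider any path to output $\xi$, with edges at times $1,\dots,T$. Starting from $y^T=\xi$ and working backward, we choose a string $y^t\in[q]^{2m}$ that generates edge $t$. It can be obtained from $y^{t+1}$ by *jumps* of the active heads moved at step $t$. Here a jump of head $j$ adds an integer $\Delta\ne0$ to $y_j$ and adds $k_j\Delta$ to $y_{p_j}$, which preserves the label. Likewise $y^0$ is obtained from $y^1$ by jumps at time $0$. Every jump has $|k_j\Delta|<q$.

By telescoping, the price of this path exceeds that of the path of $\xi$ by
$$\sum_{t=0}^{T-1}\big[\tilde F_t(y^t)-\tilde F_t(y^{t+1})\big].\tag{6}$$
Process the jumps one at a time, backward in time. Give a jump with parameters $j,p,k,\mu,\Delta$ the *energy* $\mathcal E=Q^{-j}\mu\Delta^2\ge Q$. Applied to $y$, it changes $F_t$ by exactly
$$\frac{\mathcal E}2+Q^{-j}\Delta(y_{\ge p}-u)+\sum_{i>j,\ p_i\le p}Q^{-i}y_i\mu\Delta+\mathbf 1_{p\le m}\,Q^{-p}k\Delta(y_{\ge p+1}-u).\tag{7}$$
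The last term comes from the retired head $p$.

The difference $y_{\ge p}-\xi_{\ge p}$ is the sum of $\mu'\Delta'$ over the previously processed jumps at positions at least $p$. These belong to heads $j'\le j$, because positions only decrease with time. The same holds with $p+1$ in place of $p$. We now bound the terms of (7) after the first.

- By (3), the parts $\xi_{\ge p}-u$ and $\xi_{\ge p+1}-u$ each contribute at most $2\varepsilon\mathcal E$. For the latter we use $p>j$.
- Each summand with $i>j$ is at most $2\varepsilon\mathcal E$ in absolute value.
- A previous jump of energy $\mathcal E'$ contributes at most $\varepsilon\mathcal E'$ to the last term. If $j'<j$, it also contributes at most $\varepsilon\mathcal E'$ to the second term.
- If it is the $l$-th previous jump of the same head, then $\mu'\le100^{-l}\mu$. Its contribution to the second term is at most $10^{-l}(\mathcal E+\mathcal E')/2$. Over all pairs, these contributions total at most $1/9$ of the total energy.

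The jump leaves the terms of heads $i<j$ unchanged. In stage $n$ we have $\mathcal E\ge Q^{2n-1-2j}$. So by (4), replacing $F_t$ with $\tilde F_t$ introduces an error $O(\mathcal E/Q)$.

The number of jumps is bounded in terms of $m$. Thus (6) is at least $\frac12-\frac19-O(\varepsilon)-O(1/Q)\ge\frac14$ times the total energy. Any path other than that of $\xi$ has a jump, and so loses at least one unit.

*The inputs.* Let $A(\xi)$ consist of the two initial labels and rows $3,\dots,d$. The array $\xi$ is an integer linear function of $A(\xi)$ and the top $m$ digits of rows 1 and 2. Hence
$$b(\xi)=\Pi A(\xi)+\sum_{i\le2,\ p>m}\xi_{i,p}\zeta_{i,p}$$
for a fixed integer matrix $\Pi$ and fixed integer vectors $\zeta_{i,p}$.

Start from input $b$, held as a register modulo $q$. For each of the two rows, run a reader with $n=m$ and $f=0$, scaled by $Q^{2m+1}$. In the layer designated for digit $(i,p)$, subtract $\sigma\zeta_{i,p}$ from the register on edges marked $\sigma$. Then connect each register value $z$ to all $A$ with $\Pi A\equiv z\pmod q$, using uncharged trees of equal bounded depth and degree $O(q)$. The only way to reach $A(\xi)$ with honest readers is from $b(\xi)$, and dishonesty loses at least one unit. $\square$

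#### 3.2.4 Routes That Identify Their Tasks

Put $\bar c=c(x_0,g_0)$ and $K=\lceil(2E+1)/\bar c\rceil+2$. For large $N$ we have $K\le Q^{1/m}$. Subdivide the level-$m$ cube dyadically into *start cubes* of side $\ell=\Theta(sQ^{2\theta m+1})$.

In a start cube with center $x$, build a network that carries a position in $\{0,\dots,K(q-1)\}^{n_1}$ through $K$ *rounds*. Each round does the following.

1. It adds an integer $\lambda\in(-q,q)$ to each coordinate in turn, at charge $W\lambda^2$.
2. For each $i\le\rho$, it runs a reader with $n=n_0$ and $f=0$ on the number $Q^5\psi_i^x(g)+\tau_i$, scaled by $4WQ^{2n_0}$. The bounded shift $\tau$ is chosen below.
3. It crosses one uncharged *gate* edge.

Each position has its own copies of the readers and the gate. The charges have coefficients $O(WQ^{2n_0+5})$, whereas $\ell^2/N=\Theta(sQ^{2n_0-4})$, so they are allowed.

The *starts* are the initial positions $Ka$ with $a\in[q]^{n_1}$. The final position $Kb$ is *exit $b$*. Merge exits with the same address along the dyadic tree, at no charge, using one vertex per address in each dyadic cube. Identify the vertices at the root with the inputs of Lemma 4.

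*The tasks.* Let $\Xi$ contain all arrays if $\rho\ge2$. If $\rho=1$, require the lower $m$ digits of row 1 to vanish. If $\rho=0$, require all of row 1 to vanish. Then $|\Xi|=q^{n_1+\rho n_0}$.

Members of $\Xi$ with the same address differ only in the top $n_0$ digits of the first $\rho$ rows. The charts are uniformly bi-Lipschitz and share their last $d-\rho$ coordinates. So for these members, the bounded vectors $(Q^5\psi_i^x(g_\xi))_{i\le\rho}$ are $\Omega(Q^{-n_0})$-separated.

Choose $\tau$ uniformly in a large fixed box. With probability $\Omega(1)$, all $\rho$ reader inputs for a given $g_\xi$ have $n_0$ digits with remainder at most $\varepsilon Q^{-n_0}$. Every $\xi$-goal then has the same digits. Fix a $\tau$ for which this holds on a constant fraction of $\Xi$. By separation, only $O(1)$ of these arrays share both an address and their read digits. Keep one array for each such combination.

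Pair the kept arrays with all starts in the cube, and do this in every start cube. The number of pairs is
$$P=\Omega\big((R/\ell)^d\,q^{2n_1+\rho n_0}\big)=\Omega(Q^{2m\alpha(\rho)})\ge N^{\alpha(\rho)-C_d/m},\tag{8}$$
where $C_d$ depends only on $d$.

The *designated path* of the pair $(a,\xi)$ adds $b(\xi)-a$ in every round, reads honestly, and then follows the best path of Lemma 4. A path that deviates in the decoder loses $\Omega(WQ^3)$ there and gains at most $O(WKq^2)$ earlier. Any other path uses exit $b(\xi)$. It therefore has unequal increments with the same sum, or a dishonest reader, and loses $\Omega(W)$.

Moreover, **any one round of a designated path determines its pair**. The positions before and after the round give $a$ and $b(\xi)$. The marked edges give the read digits, and hence $\xi$.

*The maze.* Give each vertex its start cube, dyadic cube or class cube as a home. Replace each descent from $\beta$ of level $n$ to $\beta'$ by a chain of $O(Q^7)$ uncharged edges. The intermediate homes have side $r_{n-1}$ and are spaced $\Theta(r_{n-1})$ apart along $[x_\beta,x_{\beta'}]$, identically for all descents from $\beta$ to $\beta'$. Join each output $\xi$ by one last edge to a goal vertex, whose home has side $s$ and center $g_\xi$. For each pair of homes, fix a smallest cube containing both as the work cube.

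We check (2). There are $O(\log N)$ scales, and at each scale a point lies in $Q^{O(1)}$ work cubes. Since $K^{n_1}\le Q^{2d}$, a work cube has at most $Q^{O(1)}(h/s)^{d-1}$ edges with smaller home side $h$. The left side of (2) is thus at most $Q^{O(1)}s^{1-d}$, which suffices for large $\kappa$.

Apply Lemma 3, and call the result the *skeleton*. Choose one state in each start vertex and each goal vertex. This turns the pairs into start–goal pairs of states.

All paths for a given pair use the same sequence of work cubes and the same last edge. Every earlier work cube is far enough from the goal for Lemma 3. So the terms $T(B_e,g)$ cancel in comparisons, and the errors total $O(LQ^7)=o(W)$. Hence a cheapest skeleton trajectory follows the designated path, and any trajectory along another path costs $\Omega(W)$ more. The cheapest trajectory has $O(K\ell+Q^5R)=O(N)$ steps, so each pair is a task.

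#### 3.2.5 Hiding One Bit per Task

**Proof of Theorem 1(b):** In each gate corridor, fix two successive one-way moves of length at most $2$.

For each task, copy its cheapest skeleton trajectory from just before these moves in its first gate to just after them in its last gate. In each of the $K$ gates, omit the middle state, so that the copy *skips* one step. Translate the copy by a tiny nonzero vector, different for each task. This one-way path is the task's *lane*. Take the translations so small that they change the cost of any trajectory without repeated states by $o(1)$.

The skeleton and any subset of the lanes, together with the required local moves, form a maze. Local moves only join copies of the same integer point. On the lanes, $c(x,g)=\bar c+O(Q^{-5})$ for all our goals, and $KQ^{-5}=o(1)$.

Fix a task with skeleton value $V_0$, and a trajectory for it without repeated states. Project the trajectory to the skeleton by rounding, dropping local moves and restoring skipped states. Compared with its projection, it saves $\bar c+O(Q^{-5})$ per skip and pays $\bar c+O(Q^{-5})$ per local move. It makes at most $K$ skips. If it makes any, it also makes at least two local moves. Therefore, when the task's own lane is present,
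$$V=V_0-(K-2)\bar c+o(1),\tag{9}$$
and following that lane is optimal within $o(1)$.

Now suppose that the trajectory avoids its own lane. If its projection leaves the designated path, it costs more than $V_0$, because $W\gg K$. Otherwise it cannot make two skips without a local move between them. Such skips would require another task's lane to share a whole round with the designated path, but a round determines the task. So every skip is paid for by a separate local move, and the cost is at least $V_0-o(1)$.

Thus each task's value reveals whether its own lane is present, whatever the other lanes are. The gap exceeds $2E$. The $2^P$ mazes therefore need distinct critics, and $\mathrm{Mem}(c)\ge P$.

For the sample bound, include each lane independently with probability $1/2$, and draw tasks uniformly. Demonstrate the task's lane if it is present, and its skeleton trajectory otherwise. Each demonstration reveals only its own bit.

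With $n\le P/4$ samples, the test task is unseen with probability at least $3/4$. A successful plan must visit the task's lane if it is present, and cannot visit it if it is absent. The success probability is therefore at most $\frac14+\frac34\cdot\frac12<\frac34$. Hence $\mathrm{Sam}(c)>P/4$.

Finally, let $h$ be the value function of the maze with all lanes. It is admissible in all $2^P$ mazes, and by (9) it is within $2E+O(1)$ of $V$ on our tasks. It reveals nothing about which lanes are present. Since $m$ in (8) can be arbitrarily large, the theorem follows. $\square$

## 4 Related Work

Pitis et al. (2020), Wang and Isola (2022) and Liu et al. (2023) designed critics around the triangle inequality, and Wang et al. (2023) derived a learning objective from it. Wang and Isola also proved that a broad family of unconstrained learners fails to learn quasimetrics. To our knowledge, the optimal exponent in Definition 1 was not previously known for any reward. Planning through stored transitions is an established method (Eysenbach et al., 2019).

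The closest work on dense rewards is Valieva and Banerjee (2024), from which we take the question. Our proofs do not use their propositions. Gupta et al. (2022) proved that shaping can improve regret by pruning exploration. That instance-dependent benefit is compatible with our worst-case bounds, in which the data are supplied to the learner.

Several of our tools come from graph algorithms:

- Sampling hubs at several scales follows work on emulators (Thorup & Zwick, 2006).
- Amplifying a private saving along a unique shortest path is the idea behind the incompressibility theorem of Abboud and Bodwin (2017). Straight lattice paths serve a similar purpose in Coppersmith and Elkin (2006).
- The routing in Lemma 3 is in the spirit of Kolmogorov and Barzdin (1967) and Valiant and Brebner (1981).
- The recursion in Lemma 2 comes from lower bounds for parametric shortest paths (Carstensen, 1983; Mulmuley & Shah, 2001; Gajjar & Radhakrishnan, 2019). In the last two papers, the bound on the bit length of the weights is quadratic in the recursion depth. We need it to be linear, with the sharp constant given by the margin $Q^{-2n}$.

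The emulator and incompressibility results concern costs that do not depend on the destination. The rank invariant, the realization of charges by an arbitrary regular cost, and the folded decoder of Lemma 4 are, to our knowledge, new.

## 5 Consequences for Common Rewards

**Corollary 1.** *For a regular cost, exactly one of the following holds.*

1. *$c(x,g)=a(g)c_0(x)$. Then $V(x,g)/a(g)$ is a quasimetric in every maze, and both complexities are $N^{2d-2+o(1)}$.*
2. *Both complexities are at least $N^{2d-3/2-o(1)}$.*

**Proof:** If the rank is positive, apply Theorem 1(b) with $\rho=1$. Otherwise $\nabla_x\log c(x,g)$ is constant in $g$ on the connected set $X\setminus\{x\}$. Integrating gives the product form with $c_0$ smooth. Then $V/a$ is the shortest-path distance for the cost $c_0$, and Theorem 1 applies with $\rho=0$. $\square$

If $\log c=f(|x-g|)$, the mixed Hessian at distance $t$ has eigenvalues $-f''(t)$ and $-f'(t)/t$. So for any fixed $\lambda>0$, the costs $1+\lambda|x-g|$ and $1+\lambda|x-g|^2$ have rank $d$. Similarly, if $M$ is a linear map of rank $\rho$, then $1+|M(x-g)|^2$ has rank $\rho$ and $\rho$ features. Theorem 1 gives the following exact exponents.

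| Step cost | Exponent | $d=2$ | $d=3$ |
|---|---|---|---|
| Sparse, with any potential shaping | $2d-2$ | $2$ | $4$ |
| $1+{}$ squared distance in one coordinate | $2d-\frac32$ | $2.5$ | $4.5$ |
| $1+{}$ squared distance in two coordinates | $2d-1$ | $3$ | $5$ |
| $1+\lambda\cdot{}$ distance, or squared distance | $2d-\frac{3d}{4d-2}$ | $3$ | $5.1$ |

The pure distance cost $|x-g|$ vanishes on the diagonal, so it is not regular. However, the lower-bound proof for $\rho=1$ uses strict positivity only near $(x_0,g_0)$, because all its nonzero charges lie in the start cubes. The bound $N^{2d-3/2-o(1)}$ therefore holds for this cost too. This is a worst-case counterpart of the observation of Plappert et al. (2018), although it does not identify the cause of their particular results.

## 6 Conclusion

We have determined how the reward controls the data and memory needed for goal reaching in deterministic mazes. Sparse rewards save exactly two dimensions over a table. Potential shaping preserves that saving without enlarging it, and every regular cost that does not factor gives back at least half a dimension. The results concern worst-case, undiscounted problems, with each reward judged against its own optimum. The corresponding exponents for stochastic dynamics, and for learners that must explore, remain open.
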